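# The Critical Scale of Distributed Stochastic Dual Coordinate Ascent Is 3K/4 on Large Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. (2013) studied the practical variant of distributed stochastic dual coordinate ascent (DisDCA), whose local updates are damped by a scale $\sigma$. They took $\sigma=K$ on $K$ machines, and $\sigma=1$ for orthogonal data. Later analyses require $\sigma\ge\beta$, where $\beta\in[1,K]$ measures the overlap between the machines' data. We study how far the scale can be lowered, for smooth convex losses, a squared norm regularizer and sampling with replacement. For every $\beta\ge K/(K-1)$ and $1\le\sigma<3\beta/4$, we construct a problem on which the expected error grows exponentially. Conversely, every $\sigma\ge3\beta/4$ gives linear convergence if $n\ge8\sigma c(1+\ln m)$, where $n$ is the sample size, $c$ the condition number and $m$ the number of local updates. The example meets this condition, so the constant $3/4$ is exact under it. Without the condition, $\sigma\ge7\beta/8$ suffices.

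## 1 Introduction

Distributed learning methods save communication by letting each machine make many updates on its own. When these updates are added, the machines may all correct the same error and overshoot. Some damping is therefore needed, and any excess shortens the steps for no benefit.

In the practical DisDCA of Yang (2013), the damping is a single number, the scale. Yang et al. (2013) proved that it can be lowered from $K$ to $1$ when the data on different machines are orthogonal. They also reported that scale $1$ fails on a random partition. Ma et al. (2015) proved that a scale equal to the overlap $\beta$ of the data is safe. To our knowledge, whether a smaller fixed scale works for an arbitrary number of local updates has remained open.

We first construct a problem with a squared hinge type loss on which a given scale $1\le\sigma<3\beta/4$ diverges, for any $\beta\ge K/(K-1)$. We then prove that $3\beta/4$ suffices on large samples and that $7\beta/8$ suffices for all sample sizes. Below $\beta$ the dual objective can decrease in expectation, so the proof has to couple consecutive rounds. On large samples this gives two sharp statements about the algorithms of Yang et al.:

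* For general data, the scale $K$ can be replaced by $3K/4$, and by no smaller $\sigma\ge1$.
* For $K\ge4$, their algorithm for orthogonal data converges up to overlap $4/3$, and can diverge at any larger overlap.

As a byproduct, we obtain the worst-case order of the rate as a function of $m$.

## 2 DisDCA: the safe scale versus smaller scales

There are $K\ge2$ machines. Machine $k$ holds a set $I_k$ of $N=n/K$ examples $x_i$ with $\|x_i\|\le1$. Each loss $\phi_i$ is convex, bounded below and $L$-smooth, and $c=L/\lambda$. The primal and dual objectives are
$$P(w)=\frac1n\sum_i\phi_i(x_i\cdot w)+\frac\lambda2\|w\|^2,\qquad D(\alpha)=-\frac1n\sum_i\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,$$
where $w(\alpha)=\frac1{\lambda n}\sum_i\alpha_ix_i$. For a scale $\sigma\ge1$, put $\eta=\sigma/(\lambda n)$.

**Algorithm (practical DisDCA).** Start from $\alpha^0=0$ and $w^0=0$. In round $t$, machine $k$ sets $u=w^{t-1}$ and repeats the following update $m$ times. It draws $i\in I_k$ uniformly and independently, computes
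$$\Delta=\arg\max_\Delta\ -\phi_i^*(-\alpha_i-\Delta)-\Delta\,x_i\cdot u-\tfrac\eta2\Delta^2\|x_i\|^2,\tag{1}$$
and moves to $\alpha_i^+=\alpha_i+\Delta$ and $u^+=u+\eta\Delta x_i$. Let $u_k^t$ be its last iterate and let $d_k^t=w^{t-1}-u_k^t$. One communication then forms
$$w^t=w(\alpha^t)=w^{t-1}-\frac1\sigma\sum_kd_k^t .$$

Independent uniform draws are what the proofs of Yang et al. use. We write $\epsilon_t=\max D-D(\alpha^t)$. The optimality condition of (1) is
$$\alpha_i^+=-\phi_i'(x_i\cdot u^+).\tag{2}$$

Let $V_k$ be the span of the data on machine $k$. The *overlap* $\beta$ is the least number such that
$$\Big\|\sum_kv_k\Big\|^2\le\beta\sum_k\|v_k\|^2\quad\text{for all }v_k\in V_k .$$
It lies in $[1,K]$ and equals $1$ exactly for orthogonal data. It is the parameter $\sigma'_{\min}$ of Ma et al. (2015), whose CoCoA⁺ with local dual coordinate updates is the algorithm above. We recall their guarantee as a baseline and do not use it later.

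**Theorem 1 (Ma et al., 2015).** *If $\sigma\ge\beta$, then $\mathbb E\epsilon_T\le\epsilon$ after*
$$T=O\left(\frac{1+\sigma c/K}{1-e^{-mK/(n+\sigma c)}}\,\log\frac{\epsilon_0}{\epsilon}\right)\text{ rounds.}$$

**Remark.** Ma et al. observed in experiments that smaller scales can be faster and that much smaller ones diverge. For $m=1$, and for exact local maximization, the usual step size argument allows any $\sigma>\beta/2$. Overshooting on repeated examples, as in Takáč et al. (2013), accounts for that limit. The obstruction below is different and occurs at intermediate $m$. Lee and Chang (2017) avoid the safe scale by adding a line search, whereas we leave the algorithm unchanged.

## 3 Analysis of DisDCA below the Critical Scale

**Theorem 2.** *Let $K/(K-1)\le\beta\le K$ and $1\le\sigma<3\beta/4$. Fix $1<r<\frac{3\beta}{2\sigma}-1$ and $\delta\in(0,1)$. There exist $n,m,\lambda$, unit vectors $x_i\in\mathbb R^{4K}$ with overlap $\beta$, and losses $\phi_i(z)=\frac12(y_i-z)_+^2$ with $|y_i|\le1$, such that $\sigma c(1+\ln m)\le\delta n$, $\epsilon_0>0$, and*
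$$\Pr\big[\epsilon_t\ge r^{2t}\epsilon_0\text{ for all }t\le T\big]\ge(1-\delta)^T\quad\text{for every }T.$$

**Remark.** For small $\delta$ we have $(1-\delta)r^2>1$, so $\mathbb E\epsilon_T$ grows exponentially on one fixed problem. The growth can also be made to occur with high probability over any prescribed horizon. We do not claim almost sure divergence. The appendix extends the divergence in expectation to the usual squared hinge loss, where all $y_i=1$.

The constant has a geometric explanation. For this loss a local update is close to a partial projection onto a half-space. Many projections can turn a vector with almost no loss of length, a familiar device (see Kopecká and Paszkiewicz, 2017). A half turn through a spare dimension acts on a plane as a reflection.

Take a plane with axes $e,f$, and the wedge between the angles $60^\circ$ and $120^\circ$. Reflection in the nearer side sends $\pm e$ to $\mp\frac12e+\frac{\sqrt3}2f$. This point lies in the wedge, so no further update moves it. We arrange that the machines' $f$ directions cancel while their $e$ directions add. Each round then multiplies the $e$ coordinate by $1-\frac{3\beta}{2\sigma}$, which is below $-1$ exactly when $\sigma<3\beta/4$.

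### 3.1 Proof

The proof has three parts: the geometry of exact projections, their simulation by uniform sampling, and the effect of old dual variables. The lemmas are proved in the appendix.

**Geometry.** Choose three mutually orthogonal groups of unit vectors in $\mathbb R^{4K}$:

* $e_1,\dots,e_K$, with pairwise inner products $(\beta-1)/(K-1)$;
* $f_1,\dots,f_K$, with pairwise inner products $-1/(K-1)$, so that $\sum_kf_k=0$;
* $2K$ orthonormal vectors $g_k^\pm$.

The largest eigenvalues of the three Gram matrices are $\beta$, $K/(K-1)$ and $1$. Hence the spaces $V_k=\operatorname{span}(e_k,f_k,g_k^+,g_k^-)$ have overlap $\beta$. Put $\bar e=\frac1\beta\sum_ke_k$, so that $e_k\cdot\bar e=1$ and $\|\bar e\|\ge1$.

For $0<s<\sqrt3/2$, an integer $J\ge3$ and $\omega=\pi/J$, define
$$\nu_k^\pm=\pm s\,e_k-\sqrt{1-s^2}\,f_k,\qquad x_{k,j}^\pm=-\sin(j\omega)\,\nu_k^\pm+\cos(j\omega)\,g_k^\pm\quad(1\le j\le J).$$
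These vectors span $V_k$. We call $x_{k,1}^+,\dots,x_{k,J}^+,x_{k,1}^-,\dots,x_{k,J}^-$, in this order, the *types* $1,\dots,2J$ of machine $k$. A type $x$ defines the half-space $\{z:x\cdot z\ge0\}$.

The *sweep* from $z$ projects onto these half-spaces in order. It produces points $z=z_0,z_1,\dots,z_{2J}=:S_k(z)$. The sweep is *clean* if each $z_l$ lies in all of the first $l$ half-spaces. Finally, let
$$\mathcal C=\{a\bar e+p:\ a\ne0,\ p\perp\bar e,\ \|p\|\le\zeta|a|\},\qquad A(a\bar e+p)=|a|.$$

**Lemma 1.** *One can choose $s,J$ and $\zeta,\tau\in(0,1]$ so that the following holds for all $z\in\mathcal C$. Every machine's sweep from $z$ is clean. If $\|\hat z_k-S_k(z)\|\le\tau A(z)$ for all $k$, then $z'=z-\frac1\sigma\sum_k(z-\hat z_k)$ lies in $\mathcal C$ and $A(z')\ge rA(z)$.*

**Sampling.** For integers $b\ge2$ and $N_0$, give each machine $N_0b^{3(2J-l)}$ copies of its type $l$. Set $m=b^{6J-1}$ and $y_i=-x_i\cdot\bar e$, and choose $\lambda$ so that $\eta=1/(b-1)$.

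Write $a_-=\max\{-a,0\}$. In the coordinate $z=u+\bar e$, condition (2) gives
$$z^+=F_i(z-\eta\alpha_ix_i),\qquad\alpha_i^+=(x_i\cdot z^+)_-,\qquad F_i(z):=z+\tfrac1b(x_i\cdot z)_-\,x_i.\tag{3}$$
Each $F_i$ is a convex combination of the identity and a projection. It is therefore nonexpansive, and it fixes $0$.

Let $t_0=0$ and $t_l=b^{3l-1}$. Phase $l$ of a round consists of the updates $t_{l-1}+1,\dots,t_l$. A machine's draws are *ordered* if each phase $l$ contains no type above $l$ and at least $b^2/8$ draws of type $l$.

**Lemma 2.** *The draws of a machine in a round are ordered with probability at least $1-18J/b$. If they are ordered and the sweep from $z$ is clean, the composition of the $m$ drawn maps $F_i$ sends $z$ to within $2Je^{-b/8}\|z\|$ of $S_k(z)$.*

**Old dual variables.** Put $\Lambda=\|\bar e\|+1$, so that $\|z\|\le\Lambda A(z)$ on $\mathcal C$. Choose $b$ so large that
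$$2Je^{-b/8}\Lambda\le\frac\tau3,\qquad\frac{18JK}b\le\frac\delta2,\qquad\frac{1+\ln m}{b-1}\le\delta .$$
The last inequality is the required condition on $n$, because $\sigma c/n=\eta$. Next choose an integer $R$ with $m(\Lambda+2)r^{-R}\le\tau/3$. Then choose $N_0$ with $K(R+1)m^2/N\le\delta/2$.

Call a round *good* if all machines' draws are ordered and no draw repeats an index drawn earlier in that round or in the preceding $R$ rounds. Given any history, a round is good with probability at least $1-\delta$.

Let $z^t=w^t+\bar e$ and $A_t=A(z^t)$, so that $z^0=\bar e\in\mathcal C$. We claim that, as long as all rounds are good,

* $z^t\in\mathcal C$ and $A_t\ge rA_{t-1}$;
* every dual value written in round $t$ lies in $[0,(\Lambda+2)A_{t-1}]$.

Assume this for the earlier rounds. A dual value read in round $t$ is either zero or more than $R$ rounds old, so it is at most $(\Lambda+2)r^{-R}A_{t-1}$. By (3), nonexpansiveness and $\eta\le1$, the local trajectory stays within $\frac\tau3A_{t-1}$ of the trajectory generated by the maps $F_i$ alone. The latter has norm at most $\Lambda A_{t-1}$ throughout, which proves the second claim. By Lemma 2 it ends within $\frac\tau3A_{t-1}$ of $S_k(z^{t-1})$. Lemma 1 now proves the first claim.

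Thus $\|z^t\|\ge r^t\|\bar e\|$ after $t$ good rounds. Since $\phi_i^*(-\alpha_i)\ge-\alpha_iy_i$,
$$D(\alpha^t)\le-\lambda\,\bar e\cdot w^t-\tfrac\lambda2\|w^t\|^2=\tfrac\lambda2\big(\|\bar e\|^2-\|z^t\|^2\big).\tag{4}$$
Also $D(0)=0$, so $\epsilon_0=\min P\le P(-\bar e)=\frac\lambda2\|\bar e\|^2$. Some $y_i$ is positive, so $\epsilon_0>0$. Therefore $\epsilon_t=\epsilon_0-D(\alpha^t)\ge r^{2t}\epsilon_0$. ∎

**Remark.** Expected dual ascent already fails for every $1\le\sigma<\beta$. Keep only the types $x_{k,j}^+$ and take $s=1$. As computed in the proof of Lemma 1, the sweep from $\bar e$ is clean and ends at $\bar e-(1+\cos^J\omega)e_k$. For large $J,b,N_0$, the argument of Lemma 2 puts $z^1$ close to $(1-2\beta/\sigma)\bar e$ with probability close to one. Then (4) gives $\mathbb E\epsilon_1>\epsilon_0$. In particular, the ascent inequality in Lemma 2 of Yang et al. fails on data arbitrarily close to orthogonal.

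## 4 Analysis of DisDCA above the Critical Scale

**Theorem 3.** *Suppose that one of the following holds:*

*(a) $\sigma\ge\frac34\beta$ and $n\ge8\sigma c\,(1+\ln m)$;*

*(b) $\sigma\ge\frac{3+\xi}4\beta$ and $n\ge8\sigma c\,(1+\ln\frac{20}\xi)$, for some $\xi\in(0,1]$;*

*(c) $\sigma\ge\frac78\beta$.*

*Let $Q=1+\frac{3\sigma c}K+\frac n{mK}$. Then for all $T\ge1$,*
$$\mathbb E\epsilon_T\le5\Big(1+\frac1{75Q}\Big)^{-(T-1)}\epsilon_0,\qquad\mathbb E\big[P(w^T)-D(\alpha^T)\big]\le4Q\,\mathbb E\epsilon_T .$$

**Remark.** Take $\delta\le1/8$ in Theorem 2, small enough that $(1-\delta)r^2>1$. Together with (a), this settles the class of problems with overlap $\beta\ge K/(K-1)$ and $n\ge8\sigma c(1+\ln m)$. A scale $\sigma\ge1$ gives $\mathbb E\epsilon_T\to0$ on the whole class **if and only if $\sigma\ge3\beta/4$**. Cases (b) and (c) place no restriction on $m$. A sharp constant $3/4$ is also known for linearized ADMM (He et al., 2020), but we know of no reduction between the two problems.

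Theorem 3 also improves Theorem 1 at the safe scale, since the terms in $c$ and $m$ now add instead of multiplying. Takáč et al. (2015) had pointed out that the product is worse than the guarantee for plain mini-batches. An elementary example shows that the order of $Q$ cannot be improved.

**Proposition 1.** *For all $K,N,m,\sigma$ and $c$, there is a least squares problem with overlap $K/(K-1)$ on which $\mathbb E\epsilon_T\ge(1-q)^{2T}\epsilon_0$, where $q=\min\{mK/n,\,(1+\sigma c/K)^{-1}\}\le4/Q$.*

So the exponential speed-up in $m$ that Yang et al. inferred from experiments for general data ends, in the worst case, at $m$ of order $n/(K+\sigma c)$.

### 4.1 Proof

We first account for one round, then compare two consecutive rounds, and finally combine the two estimates in a potential.

Let $\vartheta=L\eta=\sigma c/n$ and $\theta=\vartheta/(1+\vartheta)$. Define
$$h_i(v;a)=\eta\big[\phi_i(x_i\cdot v)+\phi_i^*(-a)+a\,x_i\cdot v\big]\ge0,$$
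$$\Gamma_i(v;a)=\max_\Delta\Big[h_i(v;a)-h_i(v;a+\Delta)-\tfrac12\|\eta\Delta x_i\|^2\Big].$$
The *gain* of an update is $\gamma=\Gamma_i(u;\alpha_i)\ge0$, which is $\eta$ times the increase of the objective in (1). Let $G_t$ be the expected sum of all gains in round $t$, and let $\mathcal E_t=\eta n\,\mathbb E\epsilon_t$.

Regard $d^t=(d_1^t,\dots,d_K^t)$ as a vector in $\bigoplus_kV_k$. Define a symmetric operator $B$ on this space by
$$\langle d,Bd'\rangle=\sum_kd_k\cdot d_k'-\frac1\sigma\Big(\sum_kd_k\Big)\cdot\Big(\sum_kd'_k\Big).$$
Its spectrum lies in $[1-\beta/\sigma,1]$.

**Lemma 3.** *If $\sigma\ge3\beta/4$, then for all $t\ge1$,*
$$\mathcal E_{t-1}-\mathcal E_t=G_t+\tfrac12\mathbb E\langle d^t,Bd^t\rangle,\tag{5}$$
$$G_t+\tfrac13\mathbb E\|d^t\|^2\le4\mathcal E_{t-1},\tag{6}$$
$$QG_t\ge\eta n\,\mathbb E\big[P(w^{t-1})-D(\alpha^{t-1})\big]\ge\mathcal E_{t-1}.\tag{7}$$

For $\sigma<\beta$ the last term of (5) can be negative. The next lemma says that local updates cannot carry a machine far from a point where it would gain little.

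**Lemma 4.** *Fix $l$ consecutive updates of machine $k$, possibly separated by a communication. Let $\alpha$ be the dual vector before the first of them, and let $v$ be determined by the earlier draws. Summing over these updates,*
$$\mathbb E\sum\Big[(1-\theta)\gamma+\tfrac12\|u^+-v\|^2-\tfrac12\|u-v\|^2\Big]\le\frac lN\,\mathbb E\sum_{i\in I_k}\Gamma_i(v;\alpha_i).$$

Taking for $v$ a local iterate of round $t$ links that round to the next one. Put $\xi=0$ in case (a) and $\xi=1/5$ in case (c), and let
$$Z_t=(1-\theta)G_{t+1}+\frac{1-\xi}2\,\mathbb E\|d^{t+1}\|^2-\mathbb E\langle d^{t+1},Bd^t\rangle .$$

**Lemma 5.** *In cases (a) and (b), $Z_t\le\frac32G_t$. In case (c) with $m\ge7$, $Z_t\le\frac{84}{25}G_t$.*

Let $|B|=(B^2)^{1/2}$. For constants $\mu\in[0,1]$ and $\kappa\in[0,2]$ with $\mu Z_t\le\kappa G_t$ for all $t\ge1$, define
$$\Phi_t=\mathcal E_t+\kappa G_t+\frac\mu2\,\mathbb E\langle d^t,|B|d^t\rangle .$$
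Using (5) and $2\langle d,Bd'\rangle\le\langle d,|B|d\rangle+\langle d',|B|d'\rangle$, we obtain
$$\Phi_t-\Phi_{t+1}\ge\big(1+\mu(1-\theta)-\kappa\big)G_{t+1}+\tfrac12\mathbb E\langle d^{t+1},\psi(B)d^{t+1}\rangle,\tag{8}$$
where $\psi(x)=\mu(1-\xi)+x-2\mu|x|$ is concave. We choose the constants as follows.

* **Cases (a) and (b).** Take $\mu=1/(1+\xi)$ and $\kappa=3\mu/2$. The spectrum of $B$ lies in $[-\frac{1-\xi}{3+\xi},1]$, and $\psi$ vanishes at both ends. Hence $\psi(B)\succeq0$. Since $\theta\le1/8$, the coefficient of $G_{t+1}$ is at least $3/8$.
* **Case (c), $m\ge7$.** Take $\mu=5/18$ and $\kappa=14/15$. The spectrum lies in $[-\frac17,1]$, with $\psi(-\frac17)=0$ and $\psi(1)>0$. The coefficient of $G_{t+1}$ is at least $1/15$.
* **Case (c), $m\le6$.** Take $\mu=\kappa=0$. Every update has $\|u^+-u\|^2\le2\gamma$, by (12) in the appendix. Hence $\mathbb E\|d^{t+1}\|^2\le2mG_{t+1}$, and the right side of (8) is at least $(1-m/7)G_{t+1}$.

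In all cases $\Phi_t-\Phi_{t+1}\ge G_{t+1}/15$. Moreover $B\succeq-\frac13I$, so (5) and (6) give
$$\Phi_t=\mathcal E_{t-1}+(\kappa-1)G_t+\tfrac12\mathbb E\langle d^t,(\mu|B|-B)d^t\rangle\le\mathcal E_{t-1}+G_t+\tfrac13\mathbb E\|d^t\|^2\le5\mathcal E_{t-1}.$$
By (7), $\Phi_{t+1}\le5QG_{t+1}\le75Q(\Phi_t-\Phi_{t+1})$. Since $\mathcal E_T\le\Phi_T$ and $\Phi_1\le5\mathcal E_0$, the first bound follows. The second follows from (6) and (7) at $t=T+1$. ∎

## 5 Conclusions and Open Problems

For smooth convex losses, a squared norm regularizer and sampling with replacement, the critical scale of the practical DisDCA is $3\beta/4$ when $\beta\ge K/(K-1)$ and $n\ge8\sigma c(1+\ln m)$. The customary scale $\beta$ is needed for expected ascent in every round, but not for convergence.

Three questions remain. First, without the condition on $n$ we only locate the threshold between $3\beta/4$ and $7\beta/8$. Second, our example needs very large $m$ and $n$, and it needs $\beta\ge K/(K-1)$. The threshold for a given $m$, or for smaller overlap, may be lower. Third, Lemma 4 uses independent draws, so Theorem 3 does not cover sampling without replacement.

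## Appendix

### Proof of Lemma 1

Let $\chi=\cos^J\omega$ and $r_0=(1+\chi)\beta s^2/\sigma-1$. As $J\to\infty$, we have $\chi\to1$ and $\tan\omega\to0$. We may therefore fix $s^2<3/4$, and then $J$, so that
$$\tau_0:=\tfrac12\min\{r_0-r,\ r-1\}\ge\sqrt K\tan\omega .$$
Since $r_0>1$, we have $\beta s^2>\sigma\ge1$. By homogeneity assume $z=\pm\bar e+p$ with $p\perp\bar e$ and $\|p\|\le\zeta$. We treat the sign $+$ first and drop the index $k$.

Let $v_j=\cos(j\omega)\nu^++\sin(j\omega)g^+$, so that $x_l^+\cdot v_j=\sin((j-l)\omega)$. For small $\zeta$ we have $x_1^+\cdot z<0<v_1\cdot z$. The first $J$ projections change only the component in the plane of $\nu^+$ and $g^+$. By induction, that component of $z_j$ is
$$(\cos\omega)^{j-1}(v_1\cdot z)\,v_j\qquad(1\le j\le J).$$
In particular, $z_j$ lies in the first $j$ half-spaces.

Now consider the other types. If $p=0$, then $\nu^+\cdot z_j\in[-s,s]$ for $0\le j\le J$. Since $\nu^+\cdot\nu^-=1-2s^2$,
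$$\nu^-\cdot z_j=-s+(1-2s^2)(\nu^+\cdot z_j-s)\le-s_0,\qquad s_0:=\min\{s,\ 3s-4s^3\}>0 .$$
This is where $s^2<3/4$ is used. For general $p$, nonexpansiveness gives $\nu^-\cdot z_j\le-s_0+\zeta$, and also $|g^-\cdot z_j|\le\zeta$. For small $\zeta$ it follows that
$$x_l^-\cdot z_j\ge(s_0-\zeta)\sin\omega-\zeta>0\qquad(1\le l<J,\ 0\le j\le J).\tag{9}$$
So these types do not move the point. The remaining type $x_J^-=-g^-$ can only replace the $g^-$ coordinate by zero, which preserves all the constraints. The sweep is therefore clean.

For the sign $-$, the two families exchange roles. The possible removal of the $g^+$ coordinate now precedes the rotation and does not affect it. The analogue of (9) holds throughout the rotation, so this sweep is also clean. The calculation below applies to it with $\bar e$ replaced by $-\bar e$ and the superscripts exchanged.

Since $v_J=-\nu^+$, summing over the machines gives
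$$\sum_k\big(z-S_k(z)\big)=Wz+\chi\tan\omega\sum_k(g_k^+\cdot p)\,\nu_k^+,\qquad W=(1+\chi)\sum_k\nu_k^+\nu_k^{+\top}+\Pi .$$
Here $\Pi$ is the orthogonal projector onto the span of some of the $g_k^\pm$. The term after $Wz$ has norm at most $\sqrt K\zeta\tan\omega\le\tau_0\zeta$.

We have $W\bar e=(1+\chi)\beta s^2\bar e$. The Gram matrix of the $\nu_k^+$ has one eigenvalue $\beta s^2$, and its others equal $(K-\beta s^2)/(K-1)<1$. Hence $0\preceq W\preceq2I$ on $\bar e^\perp$, and $I-W/\sigma$ is nonexpansive there.

Take $\tau=\min\{1,\tau_0\zeta/K\}$. Then $z'=-r_0\bar e+p'+p''$, where $p'\perp\bar e$, $\|p'\|\le\zeta$ and $\|p''\|\le2\tau_0\zeta$. So $A(z')\ge r_0-2\tau_0\ge r$. The part of $z'$ orthogonal to $\bar e$ has norm at most $(1+2\tau_0)\zeta\le r\zeta$, so $z'\in\mathcal C$. ∎

### Proof of Lemma 2

A draw has type above $l$ with probability at most $b^{-3l}$. So phase $l$ contains such a draw with probability at most $1/b$.

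A draw has type $l$ with probability at least $\frac12b^{3-3l}$, and phase $l$ has length at least $\frac12b^{3l-1}$. The number of these draws is binomial with mean at least $b^2/4$. By Chebyshev's inequality it is below $b^2/8$ with probability at most $16/b^2\le8/b$. A union bound over the $2J$ phases proves the first claim.

Suppose phase $l$ starts exactly at $z_{l-1}$. The segment $[z_{l-1},z_l]$ lies in the first $l-1$ half-spaces, so the lower types fix its points. Each draw of type $l$ moves the point a fraction $1/b$ of the way to $z_l$. The phase thus ends within $e^{-b/8}\|z_l-z_{l-1}\|\le e^{-b/8}\|z\|$ of $z_l$. By nonexpansiveness, the errors of the phases at most add. ∎

### The usual squared hinge loss

Keep $b,m,\eta$ and $R$, take all $y_i=1$, and use the coordinate $z=u$. Each update then differs from (3) by a vector of norm at most $1$, and $0\le\alpha_i^+\le1+\|z^+\|$. The induction of Section 3.1 left a tolerance of $\tau/3$ unused. It therefore applies from any $w=a\bar e$ with $a\ge3m/\tau$ at which the dual variables of the $2J$ types are zero.

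To reach such a point, add $mT_0$ copies of $\iota e_k$ to machine $k$, for a small $\iota>0$. With positive probability, the first $T_0$ rounds draw each of these copies once. Each such round keeps $w$ of the form $a\bar e$, and multiplies $1/\iota-a$ by
$$1-\frac\beta\sigma\big(1-(1+\eta\iota^2)^{-m}\big).$$
For small $\iota$ this factor lies in $(0,1)$ and $1/\iota>3m/\tau$, so a suitable $T_0$ exists.

Require later good rounds to avoid the new copies. Take $N_0$ large enough that this costs at most $\delta$ in probability, and choose $\lambda$ to keep $\eta$ fixed. By (13) below at the minimizer $w^*$ of $P$, we have $\epsilon_t\ge\frac\lambda2\|w^t-w^*\|^2$. Hence $\mathbb E\epsilon_t\to\infty$ when $(1-2\delta)r^2>1$.

### Proof of Lemma 3

Expanding the definition of the gain gives, for every $v$,
$$h_i(v;\alpha_i)-h_i(v;\alpha_i^+)=\gamma+\tfrac12\|u^+-v\|^2-\tfrac12\|u-v\|^2.\tag{10}$$
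Write $h=h_i(\cdot\,;\alpha_i)$. By (2), $h_i(u^+;\alpha_i^+)=0$ and $u-u^+=\nabla h(u^+)$. Taking $v=u^+$ in (10),
$$\gamma=h(u^+)+\tfrac12\|u^+-u\|^2=\min_v\big[h(v)+\tfrac12\|v-u\|^2\big]\le h(u).\tag{11}$$
The function $h$ is nonnegative and $\vartheta$-smooth, so $\|\nabla h\|^2\le2\vartheta h$. Smoothness at $u^+$ also gives $h(u)\le\gamma+\frac{1+\vartheta}2\|u^+-u\|^2$. Hence
$$\tfrac12\|u^+-u\|^2\le\theta\gamma,\qquad h(u)\le(1+\vartheta)\gamma.\tag{12}$$
The second inequality is the standard estimate of Shalev-Shwartz and Zhang (2013). Finally, the definitions give
$$H(v;\alpha):=\sum_ih_i(v;\alpha_i)=\eta n\big[P(v)-D(\alpha)\big]-\tfrac\sigma2\|v-w(\alpha)\|^2\ge0.\tag{13}$$

*Proof of (5).* Let $\hat G$ be the sum of the gains in round $t$. Summing (10) at $v=w^{t-1}$ gives
$$H(w^{t-1};\alpha^{t-1})-H(w^{t-1};\alpha^t)=\hat G+\tfrac12\|d^t\|^2.$$
Substitute (13) and take expectations.

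*Proof of (6).* The function $H$ is convex in $\alpha$. Apply this and (13) at $\frac34\alpha^{t-1}+\frac14\alpha^t$ to get
$$\eta n\,\epsilon_{t-1}+\tfrac\sigma{32}\|w^t-w^{t-1}\|^2\ge\tfrac14\hat G+\tfrac18\|d^t\|^2 .$$
Now use $\sigma\|w^t-w^{t-1}\|^2\le\frac43\|d^t\|^2$.

*Proof of (7).* Let $M=\sum_{i\in I_k}h_i(u;\alpha_i)$ be the current local gap. By (12), the next update has conditional expected gain at least $M/(N(1+\vartheta))$.

As a function of $u$, the local gap is nonnegative, convex and $N\vartheta$-smooth. The update sets its $i$-th term to zero, and that term would otherwise be $h(u^+)\le h(u)$. Thus
$$M^+\ge M-\sqrt{2N\vartheta M}\,\|u^+-u\|-h(u).$$
By (11) and (12), the conditional mean of $\|u^+-u\|$ is at most $\sqrt{2\vartheta M/N}$. Since also $M^+\ge0$, the conditional mean of $M^+$ is at least $(1-\rho)M$, where $\rho=\min\{1,2\vartheta+1/N\}$.

We have $\sum_{j<m}(1-\rho)^j\ge m/(1+(m-1)\rho)$, and
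$$N(1+\vartheta)\,\frac{1+(m-1)\rho}m\le N\Big(\frac1m+\rho+\vartheta\Big)\le Q .$$
So the machine's expected gain in the round is at least $1/Q$ times its initial local gap. Sum over the machines and use (13). ∎

### Proof of Lemma 4

By (10) and (12), an update of index $i$ contributes at most the decrease of $h_i(v;\cdot)$ minus $\frac12\|\eta\Delta x_i\|^2$. Suppose $i$ is drawn $n_i\ge1$ times, and let $\bar\Delta$ be the average of its increments. By telescoping and the Cauchy–Schwarz inequality, its total contribution is at most
$$h_i(v;\alpha_i)-h_i(v;\alpha_i+n_i\bar\Delta)-\frac{n_i}2\|\eta\bar\Delta x_i\|^2 .$$
Since $h_i(v;\cdot)$ is convex, this is at most
$$n_i\Big[h_i(v;\alpha_i)-h_i(v;\alpha_i+\bar\Delta)-\tfrac12\|\eta\bar\Delta x_i\|^2\Big]\le n_i\,\Gamma_i(v;\alpha_i).$$
The count $n_i$ is independent of $(v,\alpha)$ and has mean $l/N$. ∎

### Proof of Lemma 5

Let $u_k^{t,j}$ and $\alpha^{t,j}$ be the iterates after $j$ local updates of round $t$. Put
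$$a_j=\frac1N\,\mathbb E\sum_k\sum_{i\in I_k}\Gamma_i(u_k^{t,j};\alpha_i^{t,j})\qquad(0\le j\le m).$$
Then $G_t=a_0+\dots+a_{m-1}$, and $a_m$ is the expected gain of one hypothetical further update on each machine.

Fix $j$, and let $v_k=u_k^{t,j}$ and $p_k=u_k^t-v_k$. Apply Lemma 4 to three stretches: the rest of round $t$ followed by the hypothetical update, the rest of round $t$ alone, and the rest of round $t$ followed by round $t+1$. Summing over $k$ and dropping nonnegative terms gives
$$(1-\theta)(a_j+\dots+a_m)\le(m-j+1)\,a_j,\tag{14}$$
$$\tfrac12\mathbb E\|p\|^2\le(m-j)\,a_j,\tag{15}$$
$$(1-\theta)G_{t+1}+\mathbb E\Big[\tfrac12\|p\|^2+\tfrac12\|d^{t+1}\|^2-\langle d^{t+1},Bd^t\rangle-\langle d^{t+1},p\rangle\Big]\le(2m-j)\,a_j.\tag{16}$$
For (16) we used $u_k^{t+1}=w^t-d_k^{t+1}$ and $w^t-v_k=d_k^t-\frac1\sigma\sum_ld_l^t+p_k$.

Add $(1/\xi-1)$ times (15) to (16), and use $\langle d,p\rangle\le\frac\xi2\|d\|^2+\frac1{2\xi}\|p\|^2$. This yields
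$$Z_t\le\Big(m+\frac{m-j}\xi\Big)a_j.\tag{17}$$
For $\xi=0$ we take $j=m$. Then $p=0$, and (16) gives $Z_t\le ma_m$ directly.

*Case (c).* Divide (17) by its coefficient and sum over $j<m$ to get $Z_t\sum_{l=1}^m\frac1{m+5l}\le G_t$. The trapezoid rule overestimates the integral of the convex function $1/(1+5x)$ on $[0,1]$. So for $m\ge7$,
$$\sum_{l=1}^m\frac1{m+5l}\ge\frac{\ln6}5-\frac5{12m}\ge\frac{25}{84}.$$

*Cases (a) and (b).* We use the suffix averaging argument of Shamir and Zhang (2013). Attia et al. (2025) prove related last-iterate bounds for smooth stochastic gradient descent.

Let $q=1$ in case (a) and $q=\lceil\xi m/20\rceil$ in case (b). In both cases $\theta(1+\ln(m/q))\le1/8$. Let $\bar a_l$ be the average of the last $l$ terms of $a_0,\dots,a_m$. Inequality (14) rearranges to $\bar a_l\le(1+\theta/l)\,\bar a_{l+1}$. Hence
$$\bar a_q\le e^{1/8}\,\bar a_{m+1}\le\frac87\cdot\frac{G_t+q\bar a_q}{m+1}.$$
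Since $q\le1+m/20$, we have $m+1-\frac87q\ge\frac45m$. Therefore $m\bar a_q\le\frac{10}7G_t$.

Some $j$ with $m-j\le q-1$ has $a_j\le\bar a_q$. In case (a) this is $j=m$, and in case (b) it satisfies $(m-j)/\xi\le m/20$. Thus $Z_t\le\frac{21}{20}\cdot\frac{10}7G_t=\frac32G_t$. ∎

### Proof of Proposition 1

Let every example on machine $k$ be $f_k$, with loss $\frac12(1-z)^2$ and $\lambda=1/c$. Then
$$D(\alpha)=\frac12-\frac1{2n}\sum_i(1-\alpha_i)^2-\frac\lambda2\|w(\alpha)\|^2 .$$
Since $\sum_kf_k=0$, the maximum is $\frac12$, and $\epsilon_0=\frac12$.

Let $Y_t$ be the expected average of $1-\alpha_i^t$ on a machine. By symmetry it is the same on all machines, so $\mathbb Ew^t=0$. An update has $\Delta=(1-\alpha_i-f_k\cdot u)/(1+\eta)$. Let $X_j$ be the expected increase of a machine's average dual variable after $j$ updates of round $t$. Then $X_0=0$ and
$$X_{j+1}=X_j+\frac{Y_{t-1}-(1+\eta N)X_j}{N(1+\eta)} .$$
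Because $1+\eta N\le N(1+\eta)$, whenever $Y_{t-1}\ge0$ we get
$$0\le X_m\le Y_{t-1}\min\Big\{\frac mN,\ \frac1{1+\eta N}\Big\}=q\,Y_{t-1}.$$
Thus $Y_T\ge(1-q)^T$, and Jensen's inequality gives $\mathbb E\epsilon_T\ge Y_T^2/2\ge(1-q)^{2T}\epsilon_0$. Finally, $Q\le3(1+\sigma c/K)+n/(mK)\le4/q$. ∎
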